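\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\{#1 \mid #2\}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}

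\title{No splitting algorithm converges on every solvable convex problem:\\
total duality, constraint qualifications,\\
and the averaged Chambolle-Pock iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for splitting methods that minimize $f+g\circ L$ typically assume total Fenchel-Rockafellar duality. We show that no algorithm can replace this assumption by the mere existence of a minimizer. The algorithm may know $f$ and $L$, use unlimited memory and randomness, evaluate $g$, and exactly minimize $g$ plus any continuous strongly convex function. In Euclidean spaces with $\rank L\geq3$, a feasible problem has a neighbourhood in which one algorithm converges to a minimizer of every solvable problem if and only if the classical interior constraint qualification holds. In separable Hilbert spaces, we embed an arbitrary convex objective with minimizers into such problems by adding two coordinates. Among algorithms that converge under total duality, we then determine exactly when convergence, and when boundedness, can be guaranteed. The averaged Chambolle-Pock iteration achieves each guarantee whenever any such algorithm does.
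\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\text{$X$ and $Y$ are separable real Hilbert spaces and $L\colon X\to Y$ is a bounded linear operator,}
\end{equation}
and that $f\in\Gamma(X)$ and $g\in\Gamma(Y)$, where $\Gamma$ denotes the proper lower semicontinuous convex functions. The triple $(f,L,g)$ stands for the problem
\begin{equation}\label{e:P}
\text{minimize}\quad f(x)+g(Lx)\quad\text{over }x\in X.
\end{equation}
Its primal and dual optimal values are
\begin{equation}
\mu:=\inf(f+g\circ L)\quad\text{and}\quad
\nu:=\sup_{y\in Y}\big(-f^*(-L^*y)-g^*(y)\big)\leq\mu,
\end{equation}
and it comes with two solution sets,
\begin{equation}
S:=\menge{x\in X}{f(x)+g(Lx)=\mu<+\infty}\quad\text{and}\quad
Z:=\menge{x\in X}{0\in\partial f(x)+L^*\partial g(Lx)}.
\end{equation}
The problem is \emph{feasible} if $\mu<+\infty$, and \emph{solvable} if $S\neq\varnothing$. It has \emph{no duality gap} if $\nu=\mu$.

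Splitting methods treat $f$, $g$ and $L$ separately. Their convergence theorems typically assume $Z\neq\varnothing$, either directly or by combining solvability with a \emph{constraint qualification} such as
\begin{equation}\label{e:CQ}
0\in\inte(\dom g-L\dom f).
\end{equation}
Bauschke, Moursi, and Singh \cite{BMS} examined this assumption within Eckstein-Ferris-Pennanen-Robinson duality. They show that $Z\neq\varnothing$ is equivalent to \emph{total duality}: there is no duality gap and both optimal values are attained. In that case $Z=S$, and the fixed point set of the Chambolle-Pock operator is the product of the primal and the dual solution sets. Otherwise the operator has no fixed point, although \eqref{e:P} may well be solvable.

\begin{example}
Let $X=Y=\RR$, $L=\Id$ and $f=\iota_{\RR_-}$, and let $g(x)=-\sqrt x$ with domain $\RR_+$. Then $S=\{0\}$ and $\nu=\mu=0$, but $Z=\varnothing$.
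\end{example}

We ask whether this is a shortcoming of the known methods. \emph{Is there a splitting algorithm that converges to a minimizer whenever one exists?} The answer is no, even if the algorithm knows $f$ and $L$ and may be adaptive, randomized, discontinuous and noncomputable. Its only restriction is that it learns about $g$ through evaluations and through uniquely solvable convex subproblems, such as proximal steps. Call an algorithm \emph{sound} if its outputs almost surely converge weakly to a minimizer whenever $Z\neq\varnothing$. We prove the following.

\begin{itemize}
\item Let $X,Y$ be finite-dimensional, let $\rank L\geq3$, and let $(f,L,g)$ be feasible. Some algorithm converges to a minimizer of every solvable problem near $(f,g)$, in the sense of epi-convergence, if and only if \eqref{e:CQ} holds (Theorem~\ref{t:CQ}).

\item Let $X,Y$ be finite-dimensional. Suppose that \eqref{e:CQ} fails, $Z\neq\varnothing$, $\dom g$ is bounded, and $LS$ is not a singleton. For every sound algorithm that uses only proximal queries, an arbitrarily small change of $g$ that \emph{leaves the objective function unchanged} makes every point of $LS$ a cluster point of $(Lx_k)$ (Theorem~\ref{t:same}).

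\item Let $h$ be a proper lower semicontinuous convex function with minimizers on a separable Hilbert space, and consider all its \emph{presentations} in two additional coordinates (Section~\ref{s:class}). Some sound algorithm converges weakly on all of them if and only if $\argmin h$ is an affine subspace of finite codimension. Some sound algorithm stays bounded on all of them if and only if $\argmin h$ is the sum of a compact set and a closed subspace of finite codimension. In both cases the averaged Chambolle-Pock iteration is such an algorithm (Theorem~\ref{t:class} and Corollary~\ref{c:class}). In particular, every sound algorithm is unbounded on some presentation of $\|\cdot\|^2$ on $\ell^2$.

\item Already for $Y=\RR^4$, no algorithm approaches $S$ on all solvable problems without duality gap, and no algorithm computes $\mu$ in the limit on all solvable problems (Example~\ref{ex:wrong}).
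\end{itemize}

Earlier work on problems without total duality concerns particular methods. Ryu, Liu, and Yin \cite{RLY} analyze objective values of the Douglas-Rachford algorithm when there is no duality gap. Malitsky \cite{Mal} treats the Chambolle-Pock algorithm for linear constraints without duality assumptions, and Andrews, Carpentier, and Taylor \cite{ACT} treat augmented Lagrangian methods. The counterexamples to convergence in \cite{BP,BuC} are also tied to particular methods. Ryu's impossibility theorem \cite{Ryu} covers a class of methods, namely frugal resolvent splittings without lifting. The lower bounds for bilevel problems in \cite{ZCXZ} concern a finite number of iterations, and those in \cite{BHV} concern inexact input. We know of no earlier result that excludes asymptotic convergence for all splitting methods with exact information.

Two ideas in our proofs are classical. One is to conceal a solution from an oracle algorithm \cite{NY}. The other is to switch to a new problem each time the algorithm has settled, as in \cite{Gold,SCI}. The difficulty here is that the intermediate problems must have total duality, so that a sound algorithm solves them, while none of their feasible points may ever be revealed. The rectangle property from \cite{BMS} reconciles these demands: one dual solution serves all primal solutions, and so it survives when the feasible set is cut down to a concealed slice.

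Section~\ref{s:alg} defines the algorithms. Sections~\ref{s:hide} and~\ref{s:limit} contain the construction, and Section~\ref{s:CQ} applies it to constraint qualifications. Section~\ref{s:CP} gives the matching positive result and Section~\ref{s:class} the classification. Section~\ref{s:wrong} treats distances and optimal values. For unexplained notation, see \cite{BC}.

\section{Splitting algorithms}\label{s:alg}

We rely on the following consequence of \cite[Corollary~5.3, Proposition~6.1, and Theorem~6.5]{BMS}.

\begin{fact}\label{f:rect}
We have $Z\subseteq S$. If $Z\neq\varnothing$, then $Z=S$, $\nu=\mu$, and there exists $y\in Y$ such that
\begin{equation}\label{e:KT}
-L^*y\in\partial f(x)\quad\text{and}\quad y\in\partial g(Lx)\qquad\text{for every }x\in S.
\end{equation}
\end{fact}

\begin{definition}[queries]
A \emph{query} $Q$ assigns to every $g\in\Gamma(Y)$ a \emph{probe} $p(Q,g)\in Y$. There are two kinds.
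\begin{enumerate}
\item An \emph{evaluation} is a point $w\in Y$. Its probe is $w$.
\item A \emph{subproblem} is a convex function $Q\colon Y\times\RR\to\RR$ that has exactly one minimizer $(p,r)$ on $\epi g$, for every $g\in\Gamma(Y)$. Its probe is $p$.
\end{enumerate}
The \emph{answer} to a query consists of the probe and the germ of $g$ at the probe. A subproblem is a \emph{proximal query} if $Q(w,r)=q(w)+r$, where $q\colon Y\to\RR$ is continuous and strongly convex.
\end{definition}

The germ determines the value, the subdifferential, and all other local information. Proximal queries include the resolvents of $\partial g$, and by Moreau's identity those of $\partial g^*$, for all step sizes and equivalent Hilbert norms. Projections onto $\epi g$ are subproblems as well.

\begin{definition}[algorithms]
Let $f$ and $L$ be given. A \emph{deterministic algorithm} consists of a first query $Q_1$ and of arbitrary rules that map the answers to $Q_1,\dots,Q_k$ to an output $x_k$ and a new query $Q_{k+1}$. We write $Q_k[g]$ and $x_k[g]$ for the run on $g$. The outputs lie in a measurable space, which is $X$ unless we say otherwise.

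An \emph{algorithm} is a family of deterministic algorithms, indexed by a probability space, such that $x_k[g]$ and $p(Q_k[g],g')$ are random variables for all $k$, $g$ and $g'$. It may depend on $f$ and $L$ in any way. It \emph{solves} $(f,L,g)$ if $(x_k[g])$ almost surely converges weakly to a point of $S$. It is \emph{sound} if it solves every problem with $Z\neq\varnothing$.
\end{definition}

A method that makes finitely many queries per iteration fits this definition by repeating its outputs.

\begin{example}\label{ex:CP}
Let $\sigma,\tau>0$ satisfy $\sigma\tau\|L\|^2<1$, and let $(x_0,y_0)\in X\times Y$. The \emph{Chambolle-Pock iteration}
\begin{equation}\label{e:CP}
x_{k+1}=\prox_{\sigma f}(x_k-\sigma L^*y_k),\qquad
y_{k+1}=\prox_{\tau g^*}\big(y_k+\tau L(2x_{k+1}-x_k)\big)
\end{equation}
makes one proximal query per step, and it is sound \cite{CP,BCLN}. Hence so is the \emph{averaged Chambolle-Pock iteration}, which outputs $\bar x_k:=(x_1+\dots+x_k)/k$.
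\end{example}

\begin{lemma}[locality]\label{l:local}
Fix a deterministic algorithm and $g,g'\in\Gamma(Y)$. Suppose that $g'=g$ on a neighbourhood of the first $k$ probes of the run on $g$. Then the two runs have the same first $k$ outputs and the same first $k+1$ queries.
\end{lemma}
\begin{proof}
If $g'=g$ near the probe $p$ of a subproblem $Q$, then the minimizer $(p,r)$ of $Q$ on $\epi g$ is a local minimizer on $\epi g'$. By convexity it is the global one. So the answers agree, as they also do for evaluations. Now use induction on $k$.
\end{proof}

\section{Hiding the feasible set}\label{s:hide}

In this section and the next, $e\in Y$ is a unit vector, $t:=\scal e\cdot-c$ for some $c\in\RR$, and $s\colon Y\to\RR$ is continuous and affine. For $\theta\in[0,1]$ and $n\geq1$, put
\begin{equation}
H:=\{t=0\},\qquad F_\theta:=H\cap\{s=\theta\},\qquad
W_n:=\menge{w\in Y}{t(w)>1/n,\ \|w\|<n}.
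\end{equation}
The open sets $W_n$ increase to $\{t>0\}$. Fix $n_0\geq1$ and then $\varepsilon>0$ with
\begin{equation}\label{e:eps}
\varepsilon(|s|+1)\leq1/n_0\quad\text{on }W_{n_0}.
\end{equation}
For irrational $\theta\in[0,1]$ and $i\geq0$, let $J_i(\theta)$ be the closed dyadic interval of length $2^{-i}$ that contains $\theta$. Define
\begin{equation}\label{e:V}
\pi_{\theta,i}:=\varepsilon2^{-i}\dist\big(s(\cdot),J_i(\theta)\big)-t
\qquad\text{and}\qquad
V_\theta:=\bigcap_{i\geq0}\{\pi_{\theta,i}\leq0\}.
\end{equation}
The next lemma says that $V_\theta$ touches $H$ tangentially along $F_\theta$, and that near any other point it depends on only finitely many binary digits of $\theta$.

\begin{lemma}\label{l:V}
There is a countable family $\mathcal V$ of closed convex supersets of $W_{n_0}$ such that the following hold for every irrational $\theta\in[0,1]$.
\begin{enumerate}
\item\label{l:V1} $V_\theta$ is closed and convex, $W_{n_0}\subseteq V_\theta\subseteq\{t\geq0\}$, and $V_\theta\cap H=F_\theta$.
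\item\label{l:V2} If $p\in F_\theta$ and $t(p')>0$, then $p+\lambda(p'-p)\in V_\theta$ for all small $\lambda>0$.
\item\label{l:V3} For every finite set $P\subseteq Y\smallsetminus F_\theta$, some member of $\mathcal V$ coincides with $V_\theta$ on a neighbourhood of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:V1}: Each $\pi_{\theta,i}$ is continuous and convex, and
\begin{equation}\label{e:pibound}
-t\leq\pi_{\theta,i}\leq\varepsilon2^{-i}(|s|+1)-t.
\end{equation}
Combine this with \eqref{e:eps} and $\bigcap_iJ_i(\theta)=\{\theta\}$.

\ref{l:V2}: Choose $m$ with $\varepsilon2^{-m}|s(p')-\theta|\leq t(p')$. At $p+\lambda(p'-p)$ we have $t=\lambda t(p')$ and $|s-\theta|=\lambda|s(p')-\theta|$. Hence the constraints with $i\geq m$ hold. The other constraints hold for small $\lambda$, because $\theta$ is interior to each $J_i(\theta)$.

\ref{l:V3}: Let $\mathcal V$ consist of all sets $V_\theta^m:=\bigcap_{i\leq m}\{\pi_{\theta,i}\leq0\}$. Since $V_\theta^m$ is determined by $J_m(\theta)$, this family is countable. Let $p\in P$. If $t(p)>0$, then \eqref{e:pibound} gives a ball around $p$ on which $\pi_{\theta,i}\leq0$ for all large $i$. If $t(p)\leq0$, then $p\notin V_\theta$, so $p$ lies outside the closed set $V_\theta^m\supseteq V_\theta$ for all large $m$. In both cases $V_\theta^m$ and $V_\theta$ coincide near $p$ for all large $m$.
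\end{proof}

\begin{proposition}\label{p:blind}
Let $\gamma\in\Gamma(Y)$ be such that $\dom\gamma\subseteq\{t\geq0\}$ and $\dom\gamma\cap W_{n_0}\neq\varnothing$. Then the following hold.
\begin{enumerate}
\item\label{p:blind1} If $Q$ is a query and $p:=p(Q,\gamma+\iota_{V_\theta})\in F_\theta$, then $p=p(Q,\gamma)$.
\item\label{p:blind2} Given an algorithm, for all but countably many irrational $\theta\in[0,1]$ the run on $\gamma+\iota_{V_\theta}$ almost surely has no probe in $F_\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:blind1}: This is trivial for evaluations. Let $(p,r)$ minimize the subproblem $Q$ on $\epi(\gamma+\iota_{V_\theta})$, and suppose that $Q(p',r')<Q(p,r)$ for some $(p',r')\in\epi\gamma$. After moving $(p',r')$ slightly towards a point of $\epi\gamma$ over $W_{n_0}$, we may assume $t(p')>0$. By Lemma~\ref{l:V}\ref{l:V2}, an initial piece of the segment from $(p,r)$ to $(p',r')$ lies in $\epi(\gamma+\iota_{V_\theta})$. On that piece $Q$ drops below $Q(p,r)$, which is absurd.

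\ref{p:blind2}: Consider the countably many real random variables
\begin{equation}
\zeta_{V,k}:=s\big(p(Q_k[\gamma+\iota_V],\gamma)\big),\qquad V\in\mathcal V,\ k\geq1.
\end{equation}
They do not depend on $\theta$, and together they have at most countably many atoms. Let $\theta$ be irrational and not among these atoms. Suppose that a run on $\gamma+\iota_{V_\theta}$ has its first probe in $F_\theta$ at step $k$. Apply Lemma~\ref{l:V}\ref{l:V3} to the earlier probes. By Lemma~\ref{l:local}, $Q_k[\gamma+\iota_{V_\theta}]=Q_k[\gamma+\iota_V]$ for some $V\in\mathcal V$. Then \ref{p:blind1} gives $\zeta_{V,k}=\theta$. Thus such runs lie in a countable union of null events.
\end{proof}

\section{Passing to increasing limits}\label{s:limit}

We now assume that $\gamma_0,G_1,G_2,\ldots\in\Gamma(Y)$ and that the following conditions hold.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $t\circ L\leq0$ on $\dom f$, $t\geq0$ on $\dom\gamma_0$, and $\dom\gamma_0\cap W_{n_0}\neq\varnothing$.
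\item\label{A2} $\gamma_0\leq G_1\leq G_2\leq\cdots$ and $\dom G_1\subseteq H$. We put $G_\infty:=\sup_jG_j$.
\item\label{A3} For each finite $j$, the problem $(f,L,G_j)$ has $Z\neq\varnothing$, and its set $S_j$ of minimizers satisfies $[0,1]\subseteq s(LS_j)$. We denote its optimal value by $\mu_j$.
\end{enumerate}
Put
\begin{equation}\label{e:G}
\mathcal G:=\menge{g\in\Gamma(Y)}{g\geq\gamma_0,\ \text{and }g=\gamma_0\text{ on }W_{n_0}}.
\end{equation}
We say that $g\in\mathcal G$ has \emph{trace} $(G,\theta)$ if $g+\iota_H=G+\iota_{F_\theta}$. By \ref{A1}, we then have $f+g\circ L=f+(G+\iota_{F_\theta})\circ L$. Hence, by \ref{A3}, for finite $j$,
\begin{equation}\label{e:slice}
\text{if $g$ has trace $(G_j,\theta)$, then $(f,L,g)$ has $\mu=\mu_j$ and $S=S_j\cap L^{-1}F_\theta\neq\varnothing$.}
\end{equation}

The following theorem is the main tool. It transfers the behaviour of an algorithm on a sequence of problems with total duality to a single limit problem.

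\begin{theorem}\label{t:main}
Assume \ref{A1}--\ref{A3}. Fix an algorithm, measurable sets $U_j$ of outputs, and integers $m_j$. Suppose that, whenever $g\in\mathcal G$ has trace $(G_j,\theta)$ for some finite $j$ and some $\theta\in[0,1]$ and $(f,L,g)$ has $Z\neq\varnothing$, we almost surely have $x_k[g]\in U_j$ for infinitely many $k$.

Then there exist $\theta\in[0,1]$ and $\tilde g\in\mathcal G$ with trace $(G_\infty,\theta)$ such that, almost surely,
\begin{equation}\label{e:visits}
\text{for all but finitely many $j$, there is $k\geq m_j$ with $x_k[\tilde g]\in U_j$.}
\end{equation}
Moreover, $(f,L,\tilde g)$ has $\nu\geq\sup_j\mu_j$.
\end{theorem}
\begin{proof}
\emph{Step 1: extending $G_j$ off $H$.} The function
\begin{equation}\label{e:hat}
\widehat G_j(w):=\sup_{y\in\dom G_j^*}\big(\scal yw-G_j^*(y)-\|y\|^2t(w)\big)
\end{equation}
is lower semicontinuous and convex, and it equals $G_j^{**}=G_j$ on $H$. Take $w_0\in\dom G_j$. If $t(w)>0$, then the Fenchel-Young inequality gives
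\[
\widehat G_j(w)\leq G_j(w_0)+\sup_{y\in Y}\big(\scal y{w-w_0}-\|y\|^2t(w)\big)=G_j(w_0)+\frac{\|w-w_0\|^2}{4t(w)}.
\]
So $\widehat G_j$ is bounded above on each $W_n$, while $\gamma_0$ is bounded below there. Consequently, for all $j$ and $n$,
\begin{equation}\label{e:M}
\widehat G_j-Mt\leq\gamma_0\text{ on }W_n\quad\text{for all large }M.
\end{equation}

\emph{Step 2: choosing $\theta$.} For positive integers $M_1,\dots,M_j$, let
\[
\gamma_{M_1,\dots,M_j}:=\max\big\{\gamma_0,\ \widehat G_1-M_1t,\ \dots,\ \widehat G_j-M_jt\big\}.
\]
This function equals $G_j$ on $H$ and satisfies the hypotheses of Proposition~\ref{p:blind}. There are countably many such functions $\gamma$. We can therefore fix one irrational $\theta\in[0,1]$ such that, for all of them, the run on $\gamma+\iota_{V_\theta}$ almost surely has no probe in $F_\theta$.

\emph{Step 3: the intermediate problems have total duality.} Suppose that $M_1,\dots,M_{j-1}$ and $n_0<\dots<n_{j-1}$ have been chosen. Choose $M_j$ as in \eqref{e:M} for $n=n_{j-1}$, and put
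\[
g_j:=\gamma_{M_1,\dots,M_j}+\iota_{V_\theta},\qquad\text{with}\quad g_0:=\gamma_0+\iota_{V_\theta}.
\]
Then $g_j\geq g_{j-1}$, with equality on $W_{n_{j-1}}$. By Lemma~\ref{l:V}\ref{l:V1}, $g_j$ belongs to $\mathcal G$ and has trace $(G_j,\theta)$.

Let $y$ be given by Fact~\ref{f:rect} for $(f,L,G_j)$, take $x\in S_j$ with $Lx\in F_\theta$, and put $\kappa:=\|y\|^2+M_j$. By \eqref{e:hat}, the affine function $\scal y\cdot-G_j^*(y)-\kappa t$ minorizes $g_j$. Its value at $Lx$ is $G_j(Lx)=g_j(Lx)$. Hence $y-\kappa e\in\partial g_j(Lx)$. By \ref{A1}, $L^*e$ is normal to $\dom f$ at $x$, so $-L^*(y-\kappa e)\in\partial f(x)$. Thus $(f,L,g_j)$ has $Z\neq\varnothing$.

\emph{Step 4: preserving a finite part of the run.} Almost surely, the run on $g_j$ has an output in $U_j$ at some step $k\geq m_j$, and it has no probe in $F_\theta$. The open sets $W_n\cup(Y\smallsetminus V_\theta)$ increase to $Y\smallsetminus F_\theta$. Hence there are $k_j$ and $n_j>n_{j-1}$ for which the following event $A_j$ has probability at least $1-2^{-j}$:
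\begin{quote}
$x_k[g_j]\in U_j$ for some $k$ with $m_j\leq k\leq k_j$, and the first $k_j$ probes of the run on $g_j$ lie in $W_{n_j}\cup(Y\smallsetminus V_\theta)$.
\end{quote}
This completes the recursion.

\emph{Step 5: the limit.} The function $\tilde g:=\sup_jg_j$ belongs to $\mathcal G$ and has trace $(G_\infty,\theta)$. It equals $g_j$ on the open set $W_{n_j}\cup(Y\smallsetminus V_\theta)$. By Lemma~\ref{l:local}, on the event $A_j$ the first $k_j$ outputs for $\tilde g$ and for $g_j$ agree. The Borel-Cantelli lemma now gives \eqref{e:visits}. Finally, $\tilde g^*\leq g_j^*$. So the dual value for $\tilde g$ is at least that for $g_j$, which is $\mu_j$ by Step~3, Fact~\ref{f:rect} and \eqref{e:slice}.
\end{proof}

\section{The constraint qualification is necessary}\label{s:CQ}

In this section,
\begin{equation}
\text{$X$ and $Y$ are finite-dimensional,}
\end{equation}
and $\Gamma(X)$ and $\Gamma(Y)$ carry the metrizable topology of epi-convergence, that is, Painlev\'e-Kuratowski convergence of epigraphs \cite[Chapter~7]{RW}.

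\begin{lemma}\label{l:prep}
The following hold.
\begin{enumerate}
\item\label{l:prep1} If $(f,L,g)$ is feasible and \eqref{e:CQ} fails, then $e$ and $c$ can be chosen so that $t\circ L\leq0$ on $\dom f$ and $t\geq0$ on $\dom g$.
\item\label{l:prep2} Suppose that $\dom\gamma_0$ lies in $\{t\geq0\}$ and meets $\{t>0\}$. Then every neighbourhood of $\gamma_0$ contains the set $\mathcal G$ in \eqref{e:G} for all large $n_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:prep1}: Let $e$ be an inner unit normal to the convex set $\dom g-L\dom f$ at its boundary point $0$, and let $c:=\scal e{Lx}$ for a feasible $x$.

\ref{l:prep2}: The epigraph of any member of $\mathcal G$ lies between $\epi\gamma_0\cap(W_{n_0}\times\RR)$ and $\epi\gamma_0$. As $n_0$ grows, the former sets increase to a dense subset of the latter.
\end{proof}

\subsection{Solving all nearby problems}

\begin{theorem}\label{t:CQ}
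Suppose that $\rank L\geq3$ and that $(f,L,g)$ is feasible. Then the following are equivalent.
\begin{enumerate}
\item\label{t:CQ1} $0\in\inte(\dom g-L\dom f)$.
\item\label{t:CQ2} The Chambolle-Pock iteration solves every solvable problem in some neighbourhood of $(f,g)$.
\item\label{t:CQ3} Some algorithm solves every solvable problem in some neighbourhood of $(f,g)$.
\end{enumerate}
If \ref{t:CQ1} fails and an algorithm is sound, then every neighbourhood of $(f,g)$ contains a solvable problem, with bounded domains and no duality gap, on which $(Lx_k)$ almost surely has at least two cluster points.
\end{theorem}
\begin{proof}
\ref{t:CQ1}$\Rightarrow$\ref{t:CQ2}: Choose finitely many $w_i\in\dom g$ and $v_i\in\dom f$ such that $0$ is interior to the convex hull of the points $w_i-Lv_i$. The domains of nearby functions contain nearby points. So \eqref{e:CQ} holds near $(f,g)$, and there the sum rule \cite[Theorem~16.47]{BC} gives $Z=S$. Now recall Example~\ref{ex:CP}.

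\ref{t:CQ2}$\Rightarrow$\ref{t:CQ3}: Clear.

Now suppose that \ref{t:CQ1} fails. Let $\mathcal N$ be an open neighbourhood of $(f,g)$, and consider an algorithm that solves all problems in $\mathcal N$ with $Z\neq\varnothing$. We construct in $\mathcal N$ a problem as in the last assertion. This also proves \ref{t:CQ3}$\Rightarrow$\ref{t:CQ1}. Take $t$ from Lemma~\ref{l:prep}\ref{l:prep1}.

\emph{Step 1: polyhedral approximation.} Replace each of $\epi f$ and $\epi g$ by the convex hull of finitely many of its points, plus the upward ray. Include points over $x$ and $Lx$, respectively, for one feasible $x$. With sufficiently many points from dense sequences, we obtain polyhedral functions $f_1\geq f$ and $g_1\geq g$ with compact domains such that $(f_1,g_1)\in\mathcal N$ and $(f_1,L,g_1)$ is feasible. This problem has a minimizer $z$. By polyhedral calculus \cite[Theorems~23.8 and~23.9]{Roc}, there is $y\in\partial g_1(Lz)$ with $-L^*y\in\partial f_1(z)$.

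\emph{Step 2: enlarging the set of minimizers.} Since $\rank L\geq3$, there are $d_1,d_2\in X$ such that $Ld_1,Ld_2,e$ are orthonormal. For $\delta>0$, put $\Sigma:=[0,\delta]d_1+[0,\delta]d_2$ and
\[
\tilde f(x):=\min_{d\in\Sigma}\big(f_1(x-d)-\scal y{Ld}\big),\qquad
\gamma_0(w):=\min_{v\in L\Sigma+[0,\delta]e}\big(g_1(w-v)+\scal yv\big).
\]
Their epigraphs arise from those of $f_1$ and $g_1$ by adding polytopes that shrink to $\{0\}$ as $\delta\downarrow0$. Fix $\delta$ with $(\tilde f,\gamma_0)\in\mathcal N$. The domains are compact, $t\circ L\leq0$ on $\dom\tilde f$, $t\geq0$ on $\dom\gamma_0$, and $Lz+\delta e\in\dom\gamma_0$. By Lemma~\ref{l:prep}\ref{l:prep2}, we can fix $n_0$ such that \ref{A1} holds for $\tilde f$ and $\{\tilde f\}\times\mathcal G\subseteq\mathcal N$. The subgradient inequalities at $z$ and $Lz$ give
\[
\tilde f(x)\geq f_1(z)-\scal y{Lx-Lz}\quad\text{and}\quad\gamma_0(w)\geq g_1(Lz)+\scal y{w-Lz},
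\]
with equality for $x\in z+\Sigma$ and $w\in Lz+L\Sigma$. Therefore
\begin{equation}\label{e:flat}
-L^*y\in\partial\tilde f(x)\quad\text{and}\quad y\in\partial\gamma_0(Lx)\qquad\text{for every }x\in z+\Sigma.
\end{equation}
So all points of $z+\Sigma$ minimize $\tilde f+\gamma_0\circ L$. Denote the minimum by $\mu_0$.

\emph{Step 3: alternating between two edges.} Put $s:=\scal{Ld_2}{\cdot-Lz}/\delta$. Let $z_j:=z$ for even $j$ and $z_j:=z+\delta d_1$ for odd $j$, and put $I_j:=Lz_j+[0,\delta]Ld_2\subseteq H$. Then $I_1\cap I_2=\varnothing$ and $s(I_j)=[0,1]$. Let $R>0$ bound $\dist(\cdot,I_1)$ and $\dist(\cdot,I_2)$ on $\dom\gamma_0$, and define
\[
G_j:=\gamma_0+\iota_H+1-2^{-j}+2^{-j-1}\dist(\cdot,I_j)/R.
\]
Then \ref{A2} holds with $G_\infty=\gamma_0+\iota_H+1$. By \eqref{e:flat}, $y\in\partial G_j(w)$ for all $w\in I_j$. Hence \ref{A3} holds, with $\mu_j=\mu_0+1-2^{-j}$ and $LS_j=I_j$.

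By \eqref{e:slice} and our assumption on the algorithm, Theorem~\ref{t:main} applies with $m_j:=j$ and $U_j:=\menge x{\dist(Lx,I_j)<1/j}$. It yields $\theta$ and $(\tilde f,\tilde g)\in\mathcal N$ for which $(Lx_k)$ almost surely has a cluster point in $I_1$ and one in $I_2$. The point $z+\theta\delta d_2$ minimizes $\tilde f+\tilde g\circ L$, with value $\mu_0+1=\sup_j\mu_j$. So the problem is solvable and has no duality gap.
\end{proof}

\subsection{Keeping the objective function}

If only proximal queries are used, as in every resolvent splitting, then neither $f$ nor the objective function needs to change, and the rank condition can be dropped.

\begin{theorem}\label{t:same}
Suppose that \eqref{e:CQ} fails, $Z\neq\varnothing$, $\dom g$ is bounded, and $LS$ is not a singleton. Fix a sound algorithm that makes only proximal queries. Then every neighbourhood of $g$ contains a function $\tilde g$ such that
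\[
f+\tilde g\circ L=f+g\circ L,
\]
there is no duality gap, and almost surely every point of $LS$ is a cluster point of $(Lx_k[\tilde g])$.
\end{theorem}
\begin{proof}
We follow the proof of Theorem~\ref{t:main}, but replace $\iota_{V_\theta}$ by a small penalty and choose a new $\theta$ at every stage.

Take $t$ from Lemma~\ref{l:prep}\ref{l:prep1} and $y$ from Fact~\ref{f:rect}. For $\delta>0$, put $\gamma_0(w):=\min_{\alpha\in[0,\delta]}g(w-\alpha e)-\delta$. Then $\gamma_0=g-\delta$ on $H$, $\dom\gamma_0$ is bounded, and $\gamma_0\to g$ as $\delta\downarrow0$. Fix $\delta$ and $n_0$ such that \ref{A1} holds and $\mathcal G$ lies in the given neighbourhood. Choose nondegenerate segments $I_j\subseteq LS$ such that every point of $LS$ is the Hausdorff limit of a subsequence. Put $\delta_j:=2^{-j}\delta$ and $g_0:=\gamma_0$.

\emph{The recursion.} Suppose that $n_{j-1}\geq n_0$ and $g_{j-1}\in\mathcal G$ are given, with $g_{j-1}\leq g-\delta_{j-1}$ on $H$. Let $s$ be an affine function with $s(I_j)=[0,1]$. Choose $\varepsilon>0$ such that \eqref{e:eps} holds with $n_{j-1}$ in place of $n_0$, and such that
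\begin{equation}\label{e:small}
\varepsilon\dist(\cdot,I_j)+2\varepsilon(|s|+1)\leq\delta_j\quad\text{on }\dom\gamma_0.
\end{equation}
With the notation \eqref{e:V} and \eqref{e:hat}, put
\[
G_j:=g+\iota_H-\delta_{j-1}+\varepsilon\dist(\cdot,I_j),\qquad
\gamma:=\max\{g_{j-1},\widehat G_j-Mt\},\qquad
\Pi_\theta:=\sum_{i\geq0}\max\{\pi_{\theta,i},0\},
\]
where $M>0$ is as in \eqref{e:M} for $n=n_{j-1}$. Then $\gamma=G_j$ on $H$. The function $\Pi_\theta$ is nonnegative, lower semicontinuous and convex. It vanishes on $V_\theta\supseteq W_{n_{j-1}}$, and it is at most $2\varepsilon(|s|+1)$ on $\{t\geq0\}$.

Suppose that a proximal query $Q$, given by $q$, has its probe $p$ for $\gamma+\Pi_\theta$ in $H$. We claim that $\theta=s(p(Q,\gamma))$. Take $p'\in\dom\gamma$ with $t(p')>0$, and consider difference quotients at $p$ in the direction $p'-p$, with steps in $\left]0,1\right]$. Those of $q+\gamma$ are bounded above, by convexity. Those of the $i$th summand of $\Pi_\theta$ are at most $b_i:=\varepsilon2^{-i}|s(p')-s(p)|$. If $\pi_{\theta,i}(p)>0$, they are at most $b_i-t(p')$ for small steps. If $s(p)\neq\theta$, then $\pi_{\theta,i}(p)>0$ for infinitely many $i$. As $\sum_ib_i<+\infty$, the quotients of $\Pi_\theta$ then tend to $-\infty$, contrary to the minimality of $p$. Hence $p\in F_\theta$. Since $\Pi_\theta$ vanishes on $V_\theta$, the point $p$ also minimizes $q+\gamma+\iota_{V_\theta}$. The claim now follows from Proposition~\ref{p:blind}\ref{p:blind1}.

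By \eqref{e:pibound}, near any finitely many points of $\{t>0\}$ the function $\Pi_\theta$ equals one of its partial sums. As $\theta$ varies, there are only countably many partial sums $\Pi$. Choose an irrational $\theta\in[0,1]$ that is not an atom of any of the random variables $s(p(Q_k[\gamma+\Pi],\gamma))$, and put $g_j:=\gamma+\Pi_\theta$. All probes of the run on $g_j$ lie in $\dom g_j\subseteq\{t\geq0\}$. By Lemma~\ref{l:local} and the claim, a first probe in $H$ would force one of these random variables to equal $\theta$. So, almost surely, all probes lie in $\{t>0\}$.

We have $g_j\geq g_{j-1}$, with equality on $W_{n_{j-1}}$, and \eqref{e:small} gives
\begin{equation}\label{e:squeeze}
g-\delta_{j-1}\leq g_j\leq g-\delta_j\quad\text{on }H.
\end{equation}
Take $x\in S$ with $Lx\in I_j\cap F_\theta$. Then $y\in\partial G_j(Lx)$ and $g_j(Lx)=G_j(Lx)$. As in Step~3 of the proof of Theorem~\ref{t:main}, the vector $y-(\|y\|^2+M)e$ shows that $x$ belongs to the set $Z$ of $(f,L,g_j)$. The optimal value of this problem is $\mu-\delta_{j-1}$, and $L$ maps all its minimizers into $I_j$. By soundness, there are $k_j$ and $n_j>n_{j-1}$ such that the following event has probability at least $1-2^{-j}$: the first $k_j$ probes of the run on $g_j$ lie in $W_{n_j}$, and $\dist(Lx_k[g_j],I_j)<1/j$ for some $k$ with $j\leq k\leq k_j$.

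\emph{The limit.} Put $\tilde g:=\sup_jg_j\in\mathcal G$. By \eqref{e:squeeze}, $\tilde g=g$ on $H$, so the objective function is unchanged. The dual value is at least $\sup_j(\mu-\delta_{j-1})=\mu$. Since $\tilde g=g_j$ on $W_{n_j}$, Lemma~\ref{l:local} and the Borel-Cantelli lemma give the assertion about cluster points.
\end{proof}

\begin{example}
Theorem~\ref{t:same} applies in $\RR^2$ with $L=\Id$, $f=\iota_{[0,1]\times[-1,0]}$ and $g=\iota_{[0,1]^2}$. Thus, for every sound algorithm that makes only proximal queries, the indicator function of the common edge of these squares has a decomposition $f+\tilde g$ on which the outputs cluster at every point of that edge.
\end{example}

\section{The averaged Chambolle-Pock iteration}\label{s:CP}

We return to Hilbert spaces. For a nonempty closed convex set $C$, let $D_C:=\menge d{C+\RR d=C}$ be its lineality space, so that $C=(C\cap D_C^\perp)+D_C$. We call $C$ \emph{compactly based} if $D_C^\perp$ is finite-dimensional and $C\cap D_C^\perp$ is bounded. Equivalently, $C$ is the sum of a compact set and a closed subspace of finite codimension.

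The next result is a short consequence of the ergodic estimate in \cite{CP16}; compare \cite{Mal}. We include it because it matches our lower bounds.

\begin{proposition}\label{p:CP}
Suppose that $S$ is nonempty and compactly based. Then the sequence $(\bar x_k)$ of Example~\ref{ex:CP} is bounded and $\dist(\bar x_k,S)\to0$. If $S$ is also affine, then $\bar x_k\to P_Sx_1$ strongly.
\end{proposition}
\begin{proof}
The function $f+g\circ L$ is the supremum of the affine functions
\begin{equation}\label{e:split}
a=\scal{u+L^*y}\cdot-f^*(u)-g^*(y),\qquad u\in\dom f^*,\ y\in\dom g^*.
\end{equation}
Fix one of them and $x\in S$. Put $\mathcal L(x',y'):=f(x')+\scal{Lx'}{y'}-g^*(y')$, $\mathbf z:=(x,y)$, $\mathbf z_k:=(x_k,y_k)$, and
\[
\mathbf M:=\begin{bmatrix}\Id/\sigma&-L^*\\-L&\Id/\tau\end{bmatrix}\succeq0.
\]
By \eqref{e:CP}, $\mathbf M(\mathbf z_k-\mathbf z_{k+1})\in(\partial f(x_{k+1})+L^*y_{k+1})\times(\partial g^*(y_{k+1})-Lx_{k+1})$. Hence
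\begin{align*}
a(x_{k+1})-\mu&\leq\mathcal L(x_{k+1},y)-\mathcal L(x,y_{k+1})\\
&\leq\scal{\mathbf M(\mathbf z_k-\mathbf z_{k+1})}{\mathbf z_{k+1}-\mathbf z}
\leq\tfrac12\|\mathbf z_k-\mathbf z\|_{\mathbf M}^2-\tfrac12\|\mathbf z_{k+1}-\mathbf z\|_{\mathbf M}^2.
\end{align*}
Averaging gives
\begin{equation}\label{e:erg}
\limsup_ka(\bar x_k)\leq\mu.
\end{equation}

Each function \eqref{e:split} is bounded above on $S$, so its slope lies in $N:=D_S^\perp$. For $k\geq1$, the vector $(x_k-x_{k+1})/\sigma\in\partial f(x_{k+1})+L^*y_k$ is such a slope. Thus all $\bar x_k$ lie in the finite-dimensional affine space $A:=x_1+N$. The set $S_0:=S\cap A$ is nonempty and compact, and it equals $\{P_Sx_1\}$ if $S$ is affine.

If $N=\{0\}$, we are done. Otherwise, let $r>0$. On the compact set $\menge{x'\in A}{\dist(x',S_0)=r}$ the objective exceeds $\mu$. So there are $\eta>0$ and finitely many functions \eqref{e:split} whose maximum is at least $\mu+\eta$ on that set. This maximum is at most $\mu$ on $S_0$. By convexity, it is at least $\mu+\eta$ at every $x'\in A$ with $\dist(x',S_0)\geq r$. Now \eqref{e:erg} shows that $\dist(\bar x_k,S_0)<r$ for all large $k$.
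\end{proof}

\section{A classification by the set of minimizers}\label{s:class}

In this section, $E$ is a separable real Hilbert space and
\begin{equation}\label{e:setting}
X=E\times\RR,\qquad Y=E\times\RR^2,\qquad L(\xi,s)=(\xi,s,0),\qquad f=0.
\end{equation}
We call $g\in\Gamma(Y)$ a \emph{presentation} of $h\in\Gamma(E)$ if, for some $\theta\in[0,1]$,
\begin{equation}
g(\xi,s,0)=h(\xi)+\iota_{\{\theta\}}(s)\qquad\text{for all }(\xi,s)\in X.
\end{equation}
Then \eqref{e:P} is the problem of minimizing $h$, and $S=(\argmin h)\times\{\theta\}$. We write $\xi_k$ for the $E$-component of the output $x_k$. An algorithm may be designed with $h$ in mind, provided that it remains sound.

\begin{proposition}\label{p:incr}
Suppose that $h_j\in\Gamma(E)$ increases pointwise to $h\in\Gamma(E)$. Let $U_j\subseteq E$ be weakly open with $\varnothing\neq\argmin h_j\subseteq U_j$, and let $m_j$ be integers. Then every sound algorithm admits a presentation of $h$ on which, almost surely, for all but finitely many $j$ there is $k\geq m_j$ with $\xi_k\in U_j$. If $\min h_j\to\inf h$, then this presentation has no duality gap.
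\end{proposition}
\begin{proof}
Let $s$ and $t$ be the last two coordinates of $Y$, and put
\begin{equation}\label{e:data}
\gamma_0(\xi,s,t):=h_1(\xi)+\iota_{[0,1]^2}(s,t),\qquad
G_j(\xi,s,t):=h_j(\xi)+\iota_{[0,1]\times\{0\}}(s,t).
\end{equation}
For large $n_0$, conditions \ref{A1}--\ref{A3} hold, with $S_j=(\argmin h_j)\times[0,1]$, $\mu_j=\min h_j$, and $y=0$ in \eqref{e:KT}. By soundness and \eqref{e:slice}, Theorem~\ref{t:main} applies to the sets $U_j\times\RR$.
\end{proof}

The next lemma produces increasing approximations whose minimizers lie where we want them.

\begin{lemma}\label{l:steer}
Let $h\in\Gamma(E)$ with $\min h=0$, and let the nonnegative functions $\varphi_j\in\Gamma(E)$ increase to $h$. For $j\geq1$, let $\psi_j\colon E\to\RR_+$ be continuous and convex, with $\psi_j\leq c_j(\varphi_{j+1}+1)$ for some $c_j>0$. Suppose that $\varphi_j$ and $\psi_j$ have a common zero. Then there are $h_j\in\Gamma(E)$ increasing to $h$ such that $\min h_j=-2^{-j}$ and $\varnothing\neq\argmin h_j\subseteq\{\psi_j=0\}$.
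\end{lemma}
\begin{proof}
Put $\ell_j:=(1-2^{-j})\varphi_j-2^{-j}$ and $h_j:=\ell_j+2^{-j-1}\psi_j/c_j$. Then $\ell_j\leq h_j\leq\ell_{j+1}$ and $\ell_j\to h$. The minimizers of $h_j$ are the common zeros of $\varphi_j$ and $\psi_j$.
\end{proof}

\begin{theorem}\label{t:class}
Let $h\in\Gamma(E)$ with $C:=\argmin h\neq\varnothing$, put $N:=D_C^\perp$, and fix a sound algorithm. In each of the following cases, there is a presentation of $h$ without duality gap on which the stated behaviour occurs almost surely.
\begin{enumerate}
\item\label{t:class1} If $C$ is not compactly based, then $(\xi_k)$ is unbounded.
\item\label{t:class2} If $C$ is compactly based, then every point of $C\cap N$ is a cluster point of $(P_N\xi_k)$.
\item\label{t:class3} If $C$ is affine, $C\neq E$, and $(r_k)$ is a given sequence of positive numbers with $r_k\to0$, then $\limsup_k\dist(\xi_k,C)/r_k=+\infty$.
\end{enumerate}
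\end{theorem}
\begin{proof}
We first assume $\min h=0$. In general, we apply the construction to $h-\min h$ and add the constant back to the functions $h_j$ before using Proposition~\ref{p:incr}.

Fix $z\in C$. By the Lindel\"of property of $(E\times\RR)\smallsetminus\epi h$, the function $h$ is the supremum of a sequence of continuous affine functions $a_i$. Let $u_i$ be their slopes. Since $a_i\leq0$ on $C$, each $u_i$ lies in $N$. Conversely, $h$ is invariant under translation by any vector orthogonal to all $u_i$. Hence $N$ is the closed span of the $u_i$, and $h=h\circ P_N$.

In each case we specify $\varphi_j$ and $\psi_j$ for Lemma~\ref{l:steer}, and then $U_j\supseteq\{\psi_j=0\}$ and $m_j$ for Proposition~\ref{p:incr}. The absence of a duality gap follows from $\min h_j\to0$.

\ref{t:class1}: Suppose first that $N$ is infinite-dimensional. Choose $i_1<i_2<\cdots$ such that $v_j:=u_{i_{j+1}}$ lies outside the span of $u_1,\dots,u_{i_j}$. Put
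\[
\varphi_j:=\max\{0,a_1,\dots,a_{i_j}\},\qquad
\psi_j:=\max\big\{0,\ \scal{v_j}\cdot+(j+1)\|v_j\|\big\}.
\]
The bound on $\psi_j$ holds because $a_{i_{j+1}}\leq\varphi_{j+1}$. Let $d_j\neq0$ be the component of $v_j$ orthogonal to $u_1,\dots,u_{i_j}$. Then $z-\lambda d_j$ is a common zero for large $\lambda$.

Suppose next that $N$ is finite-dimensional and $C\cap N$ is unbounded. Finitely many $u_i$ span $N$, so some $\scal{u_i}\cdot$ is unbounded on $C$. It is bounded above there, hence unbounded below. Take $\varphi_j:=h$, and define $\psi_j$ as before with $v_j:=u_i$.

In both situations the zeros of $\psi_j$ have norm at least $j+1$. Take $m_j:=j$ and the weakly open set $U_j:=\menge\xi{\|\xi\|>j}$.

\ref{t:class2}: The restriction of $h$ to the finite-dimensional space $N$ has a nonempty bounded set of minimizers. So it grows at least linearly, and $\|P_N\cdot\|\leq c(h+1)$ for some $c>0$. Let $(z_j)$ be a sequence in $C\cap N$ that clusters at every point of this set. Take
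\[
\varphi_j:=h,\qquad\psi_j:=\|P_N\cdot-z_j\|,\qquad U_j:=\{\psi_j<1/j\},\qquad m_j:=j.
\]
The set $U_j$ is weakly open because $P_N$ has finite rank.

\ref{t:class3}: Here $N\neq\{0\}$, so we may assume $u_1\neq0$. Put $u:=u_1/\|u_1\|$. The function $\varphi_j:=\max\{0,a_1-1/j,\dots,a_j-1/j\}$ vanishes near $z$, hence at $z-2\rho_ju$ for some $\rho_j>0$. Take
\[
\psi_j:=\max\{0,\scal u{\cdot-z}+2\rho_j\},\qquad U_j:=\menge\xi{\scal u{\xi-z}<-\rho_j}.
\]
Choose $m_j\geq j$ so large that $jr_k\leq\rho_j$ for all $k\geq m_j$. Since $u\perp C-z$, the conditions $\xi_k\in U_j$ and $k\geq m_j$ imply $\dist(\xi_k,C)\geq jr_k$.
\end{proof}

\begin{corollary}\label{c:class}
Let $h\in\Gamma(E)$ with $C:=\argmin h\neq\varnothing$.
\begin{enumerate}
\item Some sound algorithm is almost surely bounded on every presentation of $h$ if and only if $C$ is compactly based. In that case, on every presentation, the averaged Chambolle-Pock iteration is bounded and approaches $S$.
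\item Some sound algorithm almost surely converges weakly on every presentation of $h$ if and only if $C$ is an affine subspace of finite codimension. In that case, on every presentation, the averaged Chambolle-Pock iteration converges strongly to a minimizer.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency follows from Proposition~\ref{p:CP} with $S=C\times\{\theta\}$. Necessity follows from Theorem~\ref{t:class}\ref{t:class1} and~\ref{t:class2}, because weakly convergent sequences are bounded and $C$ is affine exactly when $C\cap N$ is a singleton.
\end{proof}

\begin{example}
Let $E=\ell^2$ and $h=\|\cdot\|^2$. Then $C=\{0\}$ and $N=\ell^2$. So every sound algorithm is almost surely unbounded on some problem that has no duality gap and whose objective $g\circ L$ is strongly convex.
\end{example}

\begin{remark}
The lower bounds of this section have the following further consequences.
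\begin{enumerate}
\item \emph{Many methods at once.} Given countably many sound algorithms, select the $i$th with probability $2^{-i}$. The result is a sound algorithm. Since the conclusions hold almost surely, one presentation defeats all of them.
\item \emph{The case $L=\Id$.} In the setting \eqref{e:setting}, $L$ maps the sets $S$ and $Z$ of $(0,L,g)$ onto those of $(\iota_H,\Id,g)$, where $H=LX$. Hence the lower bounds apply to methods for a sum of two functions, such as the Douglas-Rachford algorithm.
\item \emph{Linear objectives.} Consider instead minimizing $r$ subject to $(Lx,r)\in\epi g$. A multiplier $y$ for $(0,L,g)$ gives the multiplier $(y,-1)$ for this problem, and projections onto $\epi g$ are queries. Hence the lower bounds apply to methods that minimize a linear function over the intersection of a hyperplane and a closed convex set given by its projector.
\end{enumerate}
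\end{remark}

\section{Distances and optimal values}\label{s:wrong}

In finite dimensions, Proposition~\ref{p:CP} shows that a nonempty bounded solution set can always be approached. This fails for unbounded solution sets, and even the optimal value can be out of reach.

\begin{example}\label{ex:wrong}
In the setting \eqref{e:setting}, let $E=\RR^2$ and $h=\iota_{\{0\}\times\RR_+}$, so that $\mu=0$ for every presentation.
\begin{enumerate}
\item\label{ex:wrong1} Suppose that an algorithm almost surely achieves $\dist(x_k,S)\to0$ whenever $Z\neq\varnothing$. Then $\limsup_k\dist(x_k,S)\geq1$ almost surely on some presentation of $h$ without duality gap.
\item\label{ex:wrong2} Suppose that an algorithm outputs real numbers that almost surely converge to $\mu$ whenever $Z\neq\varnothing$. Then their limit inferior is almost surely at most $-1$ on some presentation of $h$.
\end{enumerate}
\end{example}
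\begin{proof}
For a nonincreasing sequence of numbers $\beta_j>0$, put
\[
h_j(a,b):=\iota_{[0,1]\times\RR_+}(a,b)+\max\{ja-b/j,\ -\beta_ja\}.
\]
These functions increase to $h$. We have $\min h_j=-\beta_j$, and all minimizers have $a=1$. Apply Theorem~\ref{t:main} to \eqref{e:data} with $m_j:=j$. For \ref{ex:wrong1}, take $\beta_j:=1/j$ and $U_j:=\menge{(a,b,s)}{a>1-1/j}$. For \ref{ex:wrong2}, take $\beta_j:=1$ and $U_j:=\left]-\infty,-1+1/j\right[$. In both cases the hypothesis of the theorem follows from \eqref{e:slice}.
\end{proof}

\begin{remark}[the missing information]
One additional input makes every solvable problem accessible: a sequence of upper bounds $\lambda_k\downarrow\mu$. This follows from the classical cutting-plane idea. Let $(v_i)$ be dense in $Y$, and put $p_i:=\prox_gv_i$ and $b_i:=g(p_i)+\scal{v_i-p_i}{\cdot-p_i}$. The function $g$ is the supremum of its supporting affine functions \cite{BR}, and $\prox_g$ and $g\circ\prox_g$ are continuous. Hence $g=\sup_ib_i$. The closed convex sets
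\[
C_k:=\Big\{x\in X\ \Big|\ f(x)+\max_{i\leq k}b_i(Lx)\leq\lambda_k\Big\}
\]
therefore decrease to $S$, and $P_{C_k}0\to P_S0$ strongly. Our construction withholds such bounds by never revealing a feasible point.
\end{remark}

\begin{remark}[scope]
The bad problems depend on the algorithm and are built in infinitely many stages. We make no claim about restricted classes such as semialgebraic problems. Our queries also do not include exact minimization of $g$ plus a linear function. Finally, we have not determined whether Theorem~\ref{t:CQ} holds when $\rank L=2$.
\end{remark}

\begin{thebibliography}{99}
\setlength{\itemsep}{-2pt}

\bibitem{ACT} R.\ Andrews, J.\ Carpentier, A.\ Taylor: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428.

\bibitem{BHV} A.\ Bastounis, A.C.\ Hansen, V.\ Vla\v{c}i\'c: The extended Smale's 9th problem, arXiv:2110.15734.

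\bibitem{BC} H.H.\ Bauschke, P.L.\ Combettes: \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

\bibitem{BMS} H.H.\ Bauschke, W.M.\ Moursi, S.\ Singh: Eckstein-Ferris-Pennanen-Robinson duality revisited: paramonotonicity, total Fenchel-Rockafellar duality, and the Chambolle-Pock operator, arXiv preprint, December 2024; version of October 28, 2025.

\bibitem{SCI} J.\ Ben-Artzi, M.J.\ Colbrook, A.C.\ Hansen, O.\ Nevanlinna, M.\ Seidel: Computing spectra -- on the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

\bibitem{BP} J.\ Bolte, E.\ Pauwels: Curiosities and counterexamples in smooth convex optimization, \emph{Mathematical Programming}~195 (2022), 553--603.

\bibitem{BCLN} K.\ Bredies, E.\ Chenchene, D.A.\ Lorenz, E.\ Naldi: Degenerate preconditioned proximal point algorithms, \emph{SIAM Journal on Optimization}~32 (2022), 2376--2401.

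\bibitem{BR} A.\ Br{\o}ndsted, R.T.\ Rockafellar: On the subdifferentiability of convex functions, \emph{Proceedings of the American Mathematical Society}~16 (1965), 605--611.

\bibitem{BuC} M.N.\ B\`ui, P.L.\ Combettes: The Douglas-Rachford algorithm converges only weakly, \emph{SIAM Journal on Control and Optimization}~58 (2020), 1118--1120.

\bibitem{CP} A.\ Chambolle, T.\ Pock: A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{Journal of Mathematical Imaging and Vision}~40 (2011), 120--145.

\bibitem{CP16} A.\ Chambolle, T.\ Pock: On the ergodic convergence rates of a first-order primal-dual algorithm, \emph{Mathematical Programming}~159 (2016), 253--287.

\bibitem{Gold} E.M.\ Gold: Language identification in the limit, \emph{Information and Control}~10 (1967), 447--474.

\bibitem{Mal} Y.\ Malitsky: The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems, arXiv:1706.02602.

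\bibitem{NY} A.S.\ Nemirovsky, D.B.\ Yudin: \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Roc} R.T.\ Rockafellar: \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{RW} R.T.\ Rockafellar, R.J-B\ Wets: \emph{Variational Analysis}, Springer, 1998.

\bibitem{Ryu} E.K.\ Ryu: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, \emph{Mathematical Programming}~182 (2020), 233--273.

\bibitem{RLY} E.K.\ Ryu, Y.\ Liu, W.\ Yin: Douglas-Rachford splitting and ADMM for pathological convex optimization, \emph{Computational Optimization and Applications}~74 (2019), 747--778.

\bibitem{ZCXZ} H.\ Zhang, L.\ Chen, J.\ Xu, J.\ Zhang: Functionally constrained algorithm solves convex simple bilevel problems, \emph{Advances in Neural Information Processing Systems}~37 (2024).

\end{thebibliography}
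\end{document}
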